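\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\def \RR {\mathbb R}
\def \PP {\mathbb P}
\def \EE {\mathbb E}
\def \eps {\varepsilon}
\def \lo {\mathrm{lo}}
\def \hi {\mathrm{hi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Weights and depth of monotone neural networks:\\ sparse interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many non-zero weights a threshold network with non-negative weights needs in order to interpolate a monotone data set of $n$ points in $\RR^d$. Without the sign constraint, two layers and $O(dn)$ weights suffice. The four-layer monotone network of Mikulincer and Reichman has $O(dn)$ neurons, but quadratically many weights. Our first result is that in every fixed dimension $d\geq 2$ the answer is $\Theta(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function, and that no constant depth attains this bound. Our second result is that the quadratic cost is unavoidable with four layers. Such networks need $\Omega(n^2)$ weights in dimension $n^\eps$, $\Omega(n^{2-\eps})$ weights in dimension $O_\eps(\log n)$, and $\Omega(n^{6/5})$ weights in dimension $4$. With a fifth layer, $O(dn+n\log n)$ weights always suffice.
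\end{abstract}

\section{Introduction}
The simplest way to guarantee that the prediction of a neural network never drops when a feature grows is to forbid negative weights. This work concerns the price of that guarantee when the network should also be \emph{sparse}.

For $x,x'\in\RR^d$ write $x\leq x'$ if the inequality holds in each coordinate. A \emph{monotone data set} consists of distinct points $x_1,\dots,x_n\in\RR^d$ with real labels $y_1,\dots,y_n$ such that
\[
x_i\leq x_j\implies y_i\leq y_j.
\]
A \emph{monotone network} of depth $L$ has $L-1$ layers of threshold neurons followed by an affine output. Its weights are non-negative and its biases are arbitrary. A network $N$ \emph{interpolates} the data if $N(x_i)=y_i$ for all $i$.

Mikulincer and Reichman \cite{MR} proved that every monotone data set is interpolated by a monotone network of depth $4$ with $(d+2)n$ neurons, and that $\Omega(n)$ neurons may be necessary. In fixed dimension, then, extra depth can save only a constant factor in the number of neurons.

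The time needed to evaluate a network and the space needed to store it are governed by a different quantity. We call a non-zero weight a \emph{wire}, and write $W(N)$ for the number of wires of $N$. The network of \cite{MR} has $n(n+1)/2$ wires in its third layer alone. In contrast, an unconstrained network of depth $2$ interpolates any data with $(d+1)n$ wires: project the points injectively onto a line and fit a step function. This leads to our question.
\begin{center}
\emph{Can monotone networks interpolate with linearly many wires, and does depth help?}
\end{center}

\subsection{Our contributions}
\paragraph{The number of wires in fixed dimension}
Our bounds involve the inverse Ackermann hierarchy $\lambda_1(n)=\lceil\log_2 n\rceil$, $\lambda_2(n)=\log^* n$, $\lambda_3(n)=\log^{**}n,\dots$, and the inverse Ackermann function $\alpha(n)$. They are defined in Section \ref{sec:prelim}. All of them tend to infinity, $\lambda_{k+1}=o(\lambda_k)$, and $\alpha=o(\lambda_k)$ for every $k$.

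We start with an upper bound. It is obtained by replacing the third layer of \cite{MR} with a classical circuit for prefix computation.

\begin{theorem}\label{thm:upper}
For every $k\geq1$, every monotone data set of $n$ points in $\RR^d$ is interpolated by a monotone network $N$ of depth $2k+3$ with
\[
W(N)\leq (2d+1)n+2kn\lambda_k(n).
\]
\end{theorem}

One might suspect that the slowly growing factor is an artifact of the construction. Lower bounds of this shape are known for circuits that must produce $n$ prescribed outputs on all inputs. An interpolating network has a single output, only has to be correct on $n$ points, and may use arbitrary non-negative real weights. Our first main result shows that a factor of this kind is nevertheless necessary, already in the plane.

\begin{theorem}\label{thm:plane}
For every $n\geq16$ and $d\geq2$ there is a monotone data set of $n$ points in $\RR^d$ such that every monotone network $N$ which interpolates it has depth $L\geq3$ and satisfies
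\[
W(N)\geq \frac{n}{208}\big(L+\lambda_{L-2}(n)\big).
\]
\end{theorem}

Optimizing over the depth in both theorems answers our question.

\begin{corollary}\label{cor:alpha}
Fix $d\geq2$. In the worst case over monotone data sets of $n$ points in $\RR^d$, the least number of wires in an interpolating monotone network, of any depth, is $\Theta(n\alpha(n))$.
\end{corollary}

The two theorems also give an infinite depth hierarchy: for every fixed $L\geq 3$, depth $2L+1$ needs asymptotically fewer wires than depth $L$. Neither phenomenon appears when $d=1$ or when negative weights are allowed, since $O(n)$ wires and two layers then suffice.

\paragraph{Four layers against five}
Beyond the fifth layer, Theorem \ref{thm:upper} leaves at most a logarithmic factor to be gained in fixed dimension. Our second main result shows that the fifth layer itself gains a polynomial factor.

\begin{theorem}\label{thm:four}
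For every $\eps\in(0,1)$ there are $c,K>0$ such that the following holds for all large $n$ and all $d\geq4$. There is a monotone data set of $n$ points in $\RR^d$ such that every monotone network $N$ of depth $4$ which interpolates it satisfies
\[
W(N)\geq
\begin{cases}
c\,n^{6/5} & \text{always},\\
c\,n^{2-\eps} & \text{if } d\geq K\log n,\\
c\,n^{2} & \text{if } d\geq n^{\eps}.
\end{cases}
\]
\end{theorem}

The network of \cite{MR} has $O(dn+n^2)$ wires, so it is optimal for its depth, up to a constant factor, whenever $n^\eps\leq d\leq n$. In dimension $\lceil K\log n\rceil$, adding one layer lowers the cost from $\Omega(n^{2-\eps})$ to $O(n\log n)$.

The lower bounds do not rely on exact arithmetic. The labels in Theorems \ref{thm:plane} and \ref{thm:four} are integers between $0$ and $n$, and we prove both theorems for networks that may miss each label by up to $\frac1{20}$.

\section{Related work}
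Universal approximation by monotone networks goes back to Sill \cite{Sill} and to Daniels and Velikova \cite{DV}, and the interpolation problem was introduced in \cite{MR}. Later work treats other activation functions \cite{SSS}, and the depth and size of monotone ReLU and maxout networks \cite{BBHRY,HL}. For unconstrained threshold networks, both neurons and weights have long been used to measure the cost of memorization \cite{Baum,Vershynin,Rajput}. We know of no earlier superlinear lower bound for monotone interpolation in fixed dimension, at any depth $L\geq4$.

Depth hierarchies for monotone threshold circuits were proved by Yao \cite{Yao89} and by H{\aa}stad and Goldmann \cite{HG}, and wire lower bounds for shallow unconstrained threshold circuits by Kane and Williams \cite{KW}. These results concern Boolean functions on the whole cube. If the cube is viewed as a data set, their bounds are far smaller than its number of points.

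Inverse Ackermann trade-offs are classical for range queries and prefix computation \cite{Yao82,CFL,AS}, and Lemma \ref{lem:suffix} below is the construction from that literature. Corresponding lower bounds for circuits are usually derived from superconcentrator properties \cite{DDPW,Pudlak}. Such bounds show that the third layer of \cite{MR} is costly to implement with OR gates, but they do not constrain networks that interpolate in some other way. The closest precedent for the combinatorial part of Theorem \ref{thm:plane} is Pettie's lower bound for path queries in trees \cite{Pettie}, which is proved in a comparison model.

Our proofs borrow several other ideas. Forcing hyperplanes through close pairs of points is standard in memorization lower bounds \cite{Baum,Rajput}. Lemma \ref{lem:level} is a robust form of a fact about the faces of order polytopes \cite{Stanley}, combined with the chain argument of \cite[Lemma 4]{MR}. Claim \ref{clm:dom} extends the averaging argument of \cite[Lemma 2]{MR}, and the restriction step in Lemma \ref{lem:high} comes from the proof of the sunflower lemma \cite{ER}.

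\section{Preliminaries and notation}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, $[x]_i$ for the $i^{\mathrm{th}}$ coordinate of $x$, and $\sigma(z)={\bf 1}(z\geq0)$.

We use the layered model of \cite{MR}. A network of depth $L\geq2$ has hidden layers $1,\dots,L-1$. Each neuron computes $\sigma(\langle w,z\rangle+b)$, where $z$ is the output of the preceding layer, or the input $x$ in the case of layer $1$. The output is an affine function of layer $L-1$. The \emph{fan-in} of a neuron is its number of non-zero weights, and its \emph{inputs} are the neurons to which these weights are applied. The count $W(N)$ includes the wires of the output and ignores biases.

We identify a neuron $g$ with the function $\RR^d\to\{0,1\}$ that it computes, which is monotone if the network is. We say that $g$ \emph{separates} the ordered pair $(p,q)$ if $g(p)=1$ and $g(q)=0$.

\begin{claim}\label{clm:sep}
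If a neuron in layer $\ell\geq2$ of a monotone network separates $(p,q)$, then so does one of its inputs.
\end{claim}
\begin{proof}
Otherwise every input is at least as large at $q$ as at $p$, and hence so is the neuron.
\end{proof}

We say that $N$ \emph{fits} a data set if $|N(x_i)-y_i|\leq\frac1{20}$ for all $i$. A lower bound for fitting persists when $d$ or $n$ is increased. Indeed, one can append zero coordinates, and add a chain of points that lies above the data and carries the largest label.

For integers $r\geq0$ and $k\geq1$, define
\[
A_1(r)=2^r,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(r+1)=A_k(A_{k+1}(r)).
\]
By induction, each $A_k$ is strictly increasing and $A_k(r)\geq2^r$. Set
\[
\lambda_k(n)=\min\{r\geq0: A_k(r)\geq n\},\qquad \alpha(n)=\min\{k\geq1:\lambda_k(n)\leq3\}.
\]
For $n\geq2$ the definitions give $1\leq\lambda_k(n)<n$, and
\begin{equation}\label{eq:rec}
\lambda_1(\lceil n/2\rceil)=\lambda_1(n)-1,\qquad \lambda_{k+1}(\lambda_k(n))=\lambda_{k+1}(n)-1.
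\end{equation}
For $r\geq3$ we have $A_{k+1}(r)\geq A_k(2^{r-1})\geq A_k(r+1)$, and therefore $A_{k+r-3}(3)\geq A_k(r)$. It follows that
\begin{equation}\label{eq:alpha}
\alpha(n)\leq k+\lambda_k(n)\quad\text{for every } k\geq1.
\end{equation}

\section{Deeper networks can be sparse}
In this section we prove Theorem \ref{thm:upper}. An OR gate is the monotone neuron $\sigma(\sum_i z_i-1)$, and an OR gate with no wires outputs $0$. The next lemma is essentially known \cite{Yao82,CFL,AS}. We include a proof because we need a layered circuit and a linear dependence on $k$.

\begin{lemma}\label{lem:suffix}
For all $k,n\geq1$ there is a circuit with $2k$ layers of OR gates and at most $2k(n-1)\lambda_k(n)$ wires, each joining consecutive layers, which maps $z\in\{0,1\}^n$ to $\big(\bigvee_{i>t}z_i\big)_{t\in[n]}$.
\end{lemma}
\begin{proof}
We use induction on $k$, and for fixed $k$ on $n$. For $n=1$ no wires are needed. For $n\geq2$, put $b=\lceil n/2\rceil$ if $k=1$ and $b=\lambda_{k-1}(n)$ otherwise. Cut $[n]$ into $q=\lceil n/b\rceil$ consecutive blocks of size at most $b<n$, and build the circuit with $2k$ layers for each block. By \eqref{eq:rec}, these circuits have at most $2k(n-1)(\lambda_k(n)-1)$ wires in total. It remains to feed each output gate with the OR of all later blocks, using at most $2k(n-1)$ more wires.

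If $k=1$ there are two blocks. Compute the OR of the second block in layer $1$ and connect it to each output of the first block. This takes $n\leq2(n-1)$ wires.

If $k\geq2$, compute the OR of each block in layer $1$. The value for the first block is irrelevant, so we give that gate no wires, and the layer costs at most $n-1$. In layers $2,\dots,2k-1$, apply the circuit with parameters $(k-1,q)$ to these values. This costs at most $2(k-1)(q-1)b\leq2(k-1)(n-1)$. Finally, for $j<q$, connect the $j^{\mathrm{th}}$ result to each output of block $j$. This costs at most $n-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Sort the data by label, breaking ties by a linear extension of $\leq$. Then $y_1\leq\dots\leq y_n$, and $x_i\leq x_j$ implies $i\leq j$.

The first two layers are those of \cite{MR}. Layer $1$ computes $\sigma([x]_r-[x_i]_r)$ for $i\in[n]$ and $r\in[d]$. Layer $2$ takes the AND of $d$ such values to obtain $z_i(x)={\bf 1}(x\geq x_i)$. Each of these layers has $dn$ wires. The next $2k$ layers are given by Lemma \ref{lem:suffix}, and the output is
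\begin{equation}\label{eq:output}
N(x)=y_1+\sum_{t=1}^{n-1}(y_{t+1}-y_t)\bigvee_{i>t}z_i(x).
\end{equation}
All weights are non-negative. At $x=x_j$, the largest $i$ with $z_i(x)=1$ is $j$. So the ORs which equal $1$ are those with $t<j$, and $N(x_j)=y_j$.
\end{proof}

\section{Interpolating networks must compute level sets}
The neurons in the last hidden layer of \eqref{eq:output} compute level sets of the labels. Both of our lower bounds begin by showing that, on suitable data, every monotone network has to do the same. This turns a problem with one output into a problem with many prescribed outputs.

\begin{definition}[Rigid data sets]
A monotone data set is \emph{$m$-rigid} if it has at most $4m$ points, its labels lie in $\{0,\dots,m\}$, and:
\begin{itemize}
\item it contains a chain $c_0\leq c_1\leq\dots\leq c_m$ in which $c_t$ has label $t$;
\item for each $t$, the graph that joins comparable points of label $t$ is connected.
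\end{itemize}
\end{definition}

\begin{lemma}\label{lem:level}
Suppose that a monotone network $N$ of depth $L$ fits an $m$-rigid data set. Then $W(N)\geq Lm$. Moreover, for at least $m/2$ values of $t\in[m]$, the last hidden layer contains a neuron $g_t$ with
\[
g_t(x_i)={\bf 1}(y_i\geq t)\quad\text{for all } i.
\]
\end{lemma}
\begin{proof}
Write $N=b+\sum_g w_g\,g$, where the sum is over the neurons of the last hidden layer with $w_g>0$. Let $G_t$ be the set of those which separate $(c_t,c_{t-1})$. A monotone Boolean function changes its value at most once along a chain, so the sets $G_t$ are disjoint. Also,
\[
\sum_{g\in G_t}w_g=N(c_t)-N(c_{t-1})\geq\tfrac9{10}.
\]
In particular, the output has at least $m$ wires. By Claim \ref{clm:sep}, every hidden layer contains a neuron separating $(c_t,c_{t-1})$ for each $t$. These $m$ neurons are distinct and non-constant, so each has a wire. Hence $W(N)\geq Lm$.

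Choose a spanning tree in the graph of each label. Together these trees have fewer than $3m$ edges. For an edge $q\leq p$, the neurons in the sum that take different values at $p$ and $q$ have total weight $N(p)-N(q)\leq\frac1{10}$. Call a neuron \emph{bad} if this happens to it on some edge. The bad neurons have total weight at most $\frac{3m}{10}$, so at most $m/3$ of the sets $G_t$ consist only of bad neurons. For any other $t$, pick $g_t\in G_t$ which is not bad. Its value on a data point depends only on the label, and $g_t(c_j)={\bf 1}(j\geq t)$.
\end{proof}

\section{An inverse Ackermann lower bound in the plane}
The proof of Theorem \ref{thm:plane} has three steps.
\begin{itemize}
\item We encode a binary tree as a rigid planar data set, so that a level set has to collect information from a whole branch, while no neuron can serve two unrelated nodes.
\item We find a branch near which the network spends few wires at every scale.
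\item We show that each layer extends the part of this branch that can be collected by only one level of the Ackermann hierarchy.
\end{itemize}

\subsection{Drawing a tree in the plane}
Let $m=2^H$ with $H\geq2$, and consider the complete binary tree whose leaves, from left to right, are $1,\dots,m$. Leaves have height $0$, and a node counts as its own ancestor. Denote the leaves below a node $v$ by $\lo(v)+1,\dots,\hi(v)$. We say that $u$ is \emph{left of} $v$ if $\hi(u)\leq\lo(v)$. Given two distinct nodes, either one is left of the other or one is an ancestor of the other.

Let $\mathrm{pre}(v)$ and $\mathrm{post}(v)$ be the positions of $v$ in the preorder and postorder traversals. A proper ancestor comes earlier in preorder and later in postorder. Thus $u$ precedes $v$ in both orders exactly when $u$ is left of $v$.

Choose points $P_v$ within $\ell_\infty$-distance $\frac14$ of $(\mathrm{pre}(v),\mathrm{post}(v))$, with no three on a line. Set
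\[
p_v=P_v+(\delta,\delta),\qquad q_v=P_v-(\delta,\delta),
\]
where $\delta\in(0,\frac14)$ is so small that no line meets three of the segments $[q_v,p_v]$. For $u\neq v$, $x\in\{p_u,q_u\}$ and $x'\in\{p_v,q_v\}$, we then have
\begin{equation}\label{eq:order}
x\leq x'\iff u \text{ is left of } v.
\end{equation}
Give $q_v$ the label $\lo(v)$ and $p_v$ the label $\hi(v)$. Finally, add one point below all others with label $0$, and one point above all others with label $m$.

\begin{lemma}
This data set is $m$-rigid.
\end{lemma}
\begin{proof}
It has $2(2m-1)+2=4m$ points, and it is monotone by \eqref{eq:order}. For the chain, take the bottom point followed by the points $p_t$ of the leaves $t=1,\dots,m$. The labels $0$ and $m$ are connected through the bottom and top points. For $0<t<m$, the points of label $t$ are the $p_u$ with $\hi(u)=t$ and the $q_v$ with $\lo(v)=t$. Both kinds occur, and by \eqref{eq:order} each point of the first kind is below each point of the second.
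\end{proof}

Fix a monotone network $N$ of depth $L$ that fits the data. For a neuron $g$, let
\[
S(g)=\{v: g\text{ separates }(p_v,q_v)\}.
\]

\begin{lemma}\label{lem:sets}
The sets $S(g)$ have the following properties.
\begin{enumerate}
\item If $g$ is in layer $1$, then $|S(g)|\leq2$.
\item If $g$ is in a later layer, then $S(g)$ is covered by the sets of its inputs.
\item Each $S(g)$ is contained in a path from the root to a leaf.
\item For a neuron $g_t$ from Lemma \ref{lem:level}, $S(g_t)$ consists of all $H+1$ ancestors of the leaf $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
A non-constant neuron in layer $1$ is the indicator of a half-plane, whose boundary meets $[q_v,p_v]$ for every $v\in S(g)$. This gives the first property, and the second is Claim \ref{clm:sep}. If $u,v\in S(g)$ and $u$ is left of $v$, then \eqref{eq:order} yields $1=g(p_u)\leq g(q_v)=0$. This proves the third. For the fourth, $g_t$ separates $(p_v,q_v)$ exactly when $\lo(v)<t\leq\hi(v)$.
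\end{proof}

Since $H+1\geq3$, the first and fourth properties already show that $L\geq3$.

\subsection{A branch with few wires}
Put $C=\lceil4W(N)/m\rceil$. As $W(N)\geq m$, we have
\begin{equation}\label{eq:C}
4\leq C\leq5W(N)/m.
\end{equation}

\begin{lemma}\label{lem:branch}
There is a leaf $t$ for which $g_t$ exists, and whose ancestors $v_0=t,v_1,\dots,v_H$ satisfy the following. For every $0\leq h\leq H$, the neurons $g$ with $S(g)\cap\{v_0,\dots,v_h\}\neq\emptyset$ have total fan-in at most $C2^h$.
\end{lemma}
\begin{proof}
If $S(g)$ is non-empty, call its lowest node the \emph{home} of $g$. By the third property in Lemma \ref{lem:sets}, the home lies in the subtree of every node of $S(g)$. Call a node of height $h$ \emph{heavy} if the neurons with a home in its subtree have total fan-in greater than $C2^h$.

The heavy nodes with no heavy proper ancestor have disjoint subtrees, and a node of height $h$ has $2^h$ leaves below it. So at most $W(N)/C\leq m/4$ leaves have a heavy ancestor. By Lemma \ref{lem:level}, $g_t$ exists for some leaf $t$ with no heavy ancestor. If $S(g)$ meets $\{v_0,\dots,v_h\}$, then the home of $g$ is in the subtree of $v_h$, and $v_h$ is not heavy.
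\end{proof}

\subsection{Climbing the branch}
Fix the leaf given by Lemma \ref{lem:branch}, and let $T(g)=\{h: v_h\in S(g)\}\subseteq\{0,\dots,H\}$. The \emph{reach} of a set $G$ of neurons is the least non-negative integer outside $\bigcup_{g\in G}T(g)$.

\begin{lemma}\label{lem:reach}
A set of at most $r$ neurons in hidden layer $\ell$ has reach at most $A_\ell(3r+C)$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=1$ the reach is at most $2r\leq A_1(3r+C)$, by the first property in Lemma \ref{lem:sets}.

Let $\ell\geq2$. Since $A_\ell$ is increasing, we may discard the neurons with $T(g)=\emptyset$ and assume that exactly $r$ remain. Call them $f_1,\dots,f_r$, in an order for which $h_j=\min T(f_j)$ is non-decreasing. Let $M_j$ be the reach of $\{f_1,\dots,f_j\}$. We show by induction on $j$ that
\[
M_j\leq A_\ell(3j+C).
\]
This holds for $M_0=0$. Let $j\geq1$ and put $z=A_\ell(3(j-1)+C)$, so that $M_{j-1}\leq z$.

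If $h_j>M_{j-1}$, then $M_{j-1}\notin T(f_j)$, and $M_j=M_{j-1}\leq z$. Otherwise $h_1\leq\dots\leq h_j\leq z$. By Lemma \ref{lem:branch}, applied with $h=h_j$, the neurons $f_1,\dots,f_j$ have at most $C2^z$ inputs altogether. These inputs lie in layer $\ell-1$, and their reach is at least $M_j$ by the second property in Lemma \ref{lem:sets}. Hence
\[
M_j\leq A_{\ell-1}(3C2^z+C)\leq A_{\ell-1}(4C2^z).
\]
Since $C\geq4$, we have $z\geq2^C\geq4C$, and so
\[
4C2^z\leq z2^z\leq2^{2^z}\leq A_{\ell-1}(A_{\ell-1}(z)).
\]
We conclude that $M_j\leq A_{\ell-1}(A_{\ell-1}(A_{\ell-1}(z)))=A_\ell(3j+C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Choose $m=2^H$ with $4m\leq n<8m$. Then $H\geq2$. By padding, it suffices to prove the bound for the planar data set above, and we have seen that $L\geq3$.

By Lemma \ref{lem:branch} with $h=0$, the neuron $g_t$ has at most $C$ inputs. They lie in layer $L-2$, and by Lemma \ref{lem:sets} their reach is $H+1$. If $L=3$, this gives $H+1\leq2C$, so $\lambda_1(n)\leq H+3\leq2C+2$. If $L\geq4$, then Lemma \ref{lem:reach} gives $A_{L-2}(4C)\geq H+1$. Therefore $A_{L-2}(4C+2)\geq H+3$, and
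\[
A_{L-2}(4C+3)\geq A_{L-3}(H+3)\geq2^{H+3}>n.
\]
In both cases, by \eqref{eq:C},
\[
\lambda_{L-2}(n)\leq4C+3\leq5C\leq25W(N)/m.
\]
Lemma \ref{lem:level} also gives $L\leq W(N)/m$. Adding the two bounds and using $m>n/8$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
Theorem \ref{thm:upper} with $k=\alpha(n)$ gives at most $(2d+1)n+6n\alpha(n)$ wires. Theorem \ref{thm:plane} and \eqref{eq:alpha} show that $n\alpha(n)/208$ wires are needed.
\end{proof}

\begin{remark}[Skip connections]
Corollary \ref{cor:alpha} is a statement about layered networks. Suppose that a neuron or the output may read any earlier hidden layer. Then $O(dn)$ wires suffice at unbounded depth, since each OR in \eqref{eq:output} can be computed from the next one with two wires. The bound $W(N)\geq n\lambda_{L-2}(n)/200$ still holds. To see this, note that Lemma \ref{lem:level} still gives $W(N)\geq m$ and produces the neurons $g_t$ in some hidden layers. In Lemma \ref{lem:reach}, consider neurons in layers $1,\dots,\ell$, and regard a neuron of layer $1$ as its own input. The rest of the proof is unchanged. By \eqref{eq:alpha}, a network with $O(n)$ wires must therefore have depth at least $\alpha(n)-O(1)$.
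\end{remark}

\begin{remark}[The role of the signs]
The lower bound is caused by the signs of the weights, rather than by the monotonicity of the function computed. For $d=2$, the monotone function \eqref{eq:output} is computed everywhere by a network of depth $3$ with $O(n)$ wires, in which only output weights are negative. Indeed, the minimal points of $\{x_i:i>t\}$ form a staircase, and those below a given $x$ are consecutive on it. So $\bigvee_{i>t}z_i(x)$ is the sum of ${\bf 1}(x\geq a)$ over the minimal points $a$, minus the same sum over the coordinatewise maxima of neighboring minimal points. Decreasing $t$ by one introduces at most three new indicators. Thus \eqref{eq:output} is an affine combination of at most $3n$ of them, and each is an AND of two thresholds.
\end{remark}

\section{Four-layer networks are dense}
We turn to Theorem \ref{thm:four}. The plan is to make all the level sets separate one common family of pairs, chosen so that a neuron in layer $2$ can separate only a few of them.

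\begin{definition}[Hard families]
An \emph{$(m,s)$-hard family} in $\RR^d$ consists of $m$ pairs $(p_u,q_u)$, formed from $2m$ distinct points, such that $p_u\not\leq q_v$ for all $u,v$, and no neuron in layer $2$ of a monotone network separates more than $s$ of the pairs.
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that there is an $(m,s)$-hard family in $\RR^d$, where $d\geq2$. Then there is a monotone data set of $3m+1$ points in $\RR^d$ such that every monotone network $N$ of depth $4$ which fits it has $W(N)\geq m^2/(2s)$.
\end{lemma}
\begin{proof}
Take $R$ such that the family lies in $(-R,R)^d$. Give each $p_u$ the label $m$ and each $q_u$ the label $0$. Add the chain
\[
c_0=-(R+m)(1,\dots,1),\qquad c_t=(t-m-R,R,\dots,R)\ \ (0<t<m),\qquad c_m=(R,\dots,R),
\]
and give $c_t$ the label $t$. The point $c_0$ is below all others, $c_m$ is above all others, and the remaining $c_t$ are incomparable with the points of the family. Since $p_u\not\leq q_v$, the data set is monotone and $m$-rigid.

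By Lemma \ref{lem:level}, layer $3$ contains at least $m/2$ distinct neurons $g_t$. Each of them separates all $m$ pairs, and so has at least $m/s$ inputs by Claim \ref{clm:sep}.
\end{proof}

For finitely supported random vectors $X,Y$ in $\RR^d$, write $X\preceq Y$ if
\begin{equation}\label{eq:dom}
\PP(\langle w,X\rangle\geq\theta)\leq\PP(\langle w,Y\rangle\geq\theta)\quad\text{for all } w\geq0\text{ and }\theta\in\RR.
\end{equation}
This relation is known as the linear stochastic order.

\begin{claim}\label{clm:dom}
If $X\preceq Y$, then no neuron in layer $2$ of a monotone network equals $1$ on the support of $X$ and $0$ on the support of $Y$.
\end{claim}
\begin{proof}
Such a neuron is $\sigma(F(x))$, where $F$ is a constant plus a non-negative combination of indicators ${\bf 1}(\langle w,x\rangle\geq\theta)$ with $w\geq0$. By \eqref{eq:dom}, $\EE F(X)\leq\EE F(Y)$. This contradicts $F(X)\geq0>F(Y)$.
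\end{proof}

\subsection{A hard family in four dimensions}
The mechanism is already visible on four points:
\[
z_1=(1,1,-5,-5),\quad z_2=(-5,-5,1,1),\quad z_3=(-1,5,-1,5),\quad z_4=(5,-1,5,-1).
\]
For all $i\neq j$, there is a coordinate in which $z_i$ exceeds $z_j$ by at least $2$. Now let $w\geq0$ have coordinates summing to $1$. The numbers $\langle w,z_1\rangle,\langle w,z_2\rangle$ are at most $1$ and sum to $-4$, so the smaller is at most $-2$. The numbers $\langle w,z_3\rangle,\langle w,z_4\rangle$ are at least $-1$ and sum to $4$, so the larger is at least $2$. Passing from the first two numbers to the last two thus raises both the minimum and the maximum by at least $1$. Consequently,
\begin{equation}\label{eq:gadget}
\|z_i'-z_i\|_\infty\leq\tfrac12\text{ for all } i\quad\implies\quad\mathrm{Unif}\{z_1',z_2'\}\preceq\mathrm{Unif}\{z_3',z_4'\}.
\end{equation}
We repeat this configuration at $k$ scales.

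\begin{lemma}\label{lem:fourdim}
For every $k\geq1$ there is a $(4^k,3^k)$-hard family in $\RR^4$.
\end{lemma}
\begin{proof}
Let $\delta=\frac1{11}$. For a word $u\in[4]^k$, let $p_u$ and $q_u$ be the points
\[
\sum_{\ell=1}^k\delta^\ell z_{u_\ell}\pm\delta^{k+1}(1,1,1,1),
\]
with the plus sign for $p_u$. Since $\sum_{j\geq1}5\delta^j=\frac12$, for every $\ell\in[k]$ both points have the form
\begin{equation}\label{eq:scale}
\sum_{j<\ell}\delta^jz_{u_j}+\delta^\ell(z_{u_\ell}+e),\qquad\|e\|_\infty\leq\tfrac12.
\end{equation}
For $u\neq v$, apply \eqref{eq:scale} at the first position where the words differ. It shows that $p_u,q_u$ are incomparable with $p_v,q_v$. Clearly $p_u\not\leq q_u$ as well.

Let $S$ be the set of words whose pairs are separated by a given neuron in layer $2$. Suppose that $S$ contains words $u^1,\dots,u^4$ which agree before position $\ell$ and have $u^i_\ell=i$. The relation $\preceq$ is preserved by a common translation and positive scaling, so \eqref{eq:gadget} and \eqref{eq:scale} give
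\[
\mathrm{Unif}\{p_{u^1},p_{u^2}\}\preceq\mathrm{Unif}\{q_{u^3},q_{u^4}\}.
\]
This contradicts Claim \ref{clm:dom}. Hence, within $S$, every prefix is continued by at most three letters, and $|S|\leq3^k$.
\end{proof}

\subsection{A hard family in higher dimensions}
With more coordinates we can enlarge the alphabet, while the number of useful letters per position stays bounded.

\begin{lemma}\label{lem:high}
For all integers $k\geq1$ and $a\geq2$ there is an $(a^k,12^k)$-hard family in dimension $1+ka(a-1)\leq ka^2$.
\end{lemma}
\begin{proof}
Index the pairs by words $u\in[a]^k$, and fix a bijection $\pi:[a]^k\to[a^k]$. There is a coordinate $0$, and a coordinate $(\ell,i,j)$ for every position $\ell\in[k]$ and all distinct letters $i,j\in[a]$. Set $[p_u]_0=2\pi(u)$, $[q_u]_0=2\pi(u)-1$, and
\[
[p_u]_{(\ell,i,j)}=\begin{cases}1&\text{if } u_\ell=i,\\-3&\text{otherwise},\end{cases}
\qquad
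[q_u]_{(\ell,i,j)}=\begin{cases}-1&\text{if } u_\ell=j,\\3&\text{otherwise}.\end{cases}
\]
Coordinate $0$ shows that the points are distinct and that $p_u\not\leq q_u$. If $u_\ell\neq v_\ell$, then coordinate $(\ell,u_\ell,v_\ell)$ shows that $p_u\not\leq q_v$.

Suppose that a neuron in layer $2$ separates the pairs of a set $S$ of more than $12^k$ words. Call a position \emph{free} if the words of $S$ do not all agree there. As long as some letter appears at a free position in more than $\frac1{12}$ of the words, replace $S$ by those words. Each step reduces the number of free positions, so there are at most $k$ steps, and we end with $|S|\geq2$.

Let $S_1$ consist of the $\lfloor|S|/2\rfloor$ words of $S$ with the smallest values of $\pi$, and let $S_2=S\setminus S_1$. Both parts have at least $|S|/3$ words. So in each part, every letter has frequency at most $\frac14$ at every free position. Let $X=p_u$ for $u$ uniform in $S_1$, and $Y=q_v$ for $v$ uniform in $S_2$. We show that $X\preceq Y$, which contradicts Claim \ref{clm:dom}.

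Let $J$ be the set of coordinates $(\ell,i,j)$ with $\ell$ free. In every coordinate outside $J$, $p_u$ is at most $q_v$ for all $u\in S_1$ and $v\in S_2$. For coordinate $0$ this holds because $\pi(u)<\pi(v)$. For $(\ell,i,j)\notin J$, a violation would require $u_\ell=i\neq j=v_\ell$, although $\ell$ is not free. Given $w\geq0$, there is therefore a number $\kappa$ such that the coordinates outside $J$ always contribute at most $\kappa$ to $\langle w,X\rangle$, and at least $\kappa$ to $\langle w,Y\rangle$. Replacing $\theta$ by $\theta-\kappa$, we see that it suffices to check \eqref{eq:dom} for $w$ supported on $J$.

The case $w=0$ is trivial, so assume that the coordinates of $w$ sum to $1$. Then $\langle w,X\rangle\in[-3,1]$ and $\langle w,Y\rangle\in[-1,3]$, which settles the cases $\theta>1$ and $\theta\leq-1$. By the bound on the frequencies, the non-negative variables $3+\langle w,X\rangle$ and $3-\langle w,Y\rangle$ have expectation at most $1$. For $-1<\theta\leq1$, Markov's inequality now gives
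\[
\PP(\langle w,X\rangle\geq\theta)\leq\frac1{3+\theta}\leq\frac12,
\qquad
\PP(\langle w,Y\rangle<\theta)\leq\frac1{3-\theta}\leq\frac12,
\]
and \eqref{eq:dom} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
In each case we apply Lemma \ref{lem:reduction} to a hard family with $4m\leq n$, and pad the data set. When several cases apply, we use the one with the strongest bound.

For $d\geq4$, use Lemma \ref{lem:fourdim} with the largest admissible $k$. Then $m>n/16$, and $W(N)\geq\frac12m^{2-\log_43}\geq\frac12m^{6/5}$.

For the second bound, fix an integer $a\geq12^{1/\eps}$ and use Lemma \ref{lem:high} with the largest admissible $k$. The dimension is at most $a^2\log_2n$, we have $m>n/(4a)$, and $W(N)\geq\frac12m^{2-\eps}$.

For the third bound, fix an integer $k>2/\eps$ and use Lemma \ref{lem:high} with $a=\lfloor(n/4)^{1/k}\rfloor$. For large $n$ the dimension is at most $n^\eps$ and $m\geq n/8$. We get $W(N)\geq m^2/(2\cdot12^k)$.
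\end{proof}

\section{Conclusion}
When size is measured in neurons, four layers are enough for optimal monotone interpolation in fixed dimension. We have shown that counting wires changes this picture. Four layers can require quadratically many wires, five layers come within a logarithmic factor of linear in fixed dimension, and the optimum $\Theta(n\alpha(n))$ is reached only at unbounded depth.

Two quantitative questions remain. For a fixed depth $L\geq5$, our lower bound involves $\lambda_{L-2}$ and our upper bound involves $\lambda_{\lfloor(L-3)/2\rfloor}$. We do not know whether one layer or two are needed to gain a level of the hierarchy. For depth $4$, we do not know whether the exponent $6/5$ can be raised towards $2$ in dimensions that do not grow with $n$.

Our arguments use the fact that a threshold neuron changes its value only once along a chain. A sigmoid neuron can carry information about many points of a chain at once, and it would be interesting to know whether monotone sigmoid networks of bounded depth can interpolate with linearly many wires.

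\begin{thebibliography}{99}
\bibitem{AS} N.~Alon and B.~Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.
\bibitem{BBHRY} E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.
\bibitem{Baum} E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4, 1988.
\bibitem{CFL} A.~K. Chandra, S.~Fortune, and R.~Lipton. Unbounded fan-in circuits and associative functions. \emph{Journal of Computer and System Sciences}, 30, 1985.
\bibitem{DV} H.~Daniels and M.~Velikova. Monotone and partially monotone neural networks. \emph{IEEE Transactions on Neural Networks}, 21, 2010.
\bibitem{DDPW} D.~Dolev, C.~Dwork, N.~Pippenger, and A.~Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. In \emph{STOC}, 1983.
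\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.
\bibitem{HG} J.~H{\aa}stad and M.~Goldmann. On the power of small-depth threshold circuits. \emph{Computational Complexity}, 1, 1991.
\bibitem{HL} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
\bibitem{KW} D.~M. Kane and R.~Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In \emph{STOC}, 2016.
\bibitem{MR} D.~Mikulincer and D.~Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
\bibitem{Pettie} S.~Pettie. An inverse-Ackermann type lower bound for online minimum spanning tree verification. \emph{Combinatorica}, 26, 2006.
\bibitem{Pudlak} P.~Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica}, 14, 1994.
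\bibitem{Rajput} S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos, and A.~Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. In \emph{NeurIPS}, 2021.
\bibitem{SSS} D.~Sartor, A.~Sinigaglia, and G.~A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. arXiv:2505.02537, 2025.
\bibitem{Sill} J.~Sill. Monotonic networks. In \emph{NIPS}, 1997.
\bibitem{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete \& Computational Geometry}, 1, 1986.
\bibitem{Vershynin} R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM Journal on Mathematics of Data Science}, 2, 2020.
\bibitem{Yao82} A.~C. Yao. Space-time tradeoff for answering range queries. In \emph{STOC}, 1982.
\bibitem{Yao89} A.~C. Yao. Circuits and local computation. In \emph{STOC}, 1989.
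\end{thebibliography}

\end{document}
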